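# Orthogonal additive filters: which automata a weakly coupled ReLU network of fixed width can track

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceni's roaRNN mixes a fixed orthogonal filter with a trainable nonlinear update of weight $\alpha$. Its gradient bounds are independent of the sequence length $L$ when the coupling $\alpha(1+\|W_h\|)$ is $O(1/L)$. This paper determines which finite-state tasks are compatible with that condition. The networks have ReLU activation and fixed width, start from zero, and answer after every symbol through a readout of fixed size. Their weights are arbitrary real numbers and may depend on $L$.

For filters with eigenvalues in a given subgroup of the unit circle, a linear-algebraic test on the automaton gives a dichotomy. If the automaton passes, some such filter solves the task at every length with arbitrarily small coupling. If it fails, each such filter needs a coupling bounded away from zero, and the guaranteed lower bound on the Jacobian's singular values decays exponentially in $L$. Running parity and repeating the last symbol fail for every filter. Almost surely, a random rotation supports no task beyond those supported by identity filters of sufficient width. In contrast, every algebraic point of the circle is, up to conjugacy, required in the subgroup by some task.

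## I. Introduction

A recurrent neural network (RNN) must preserve information about the past, and it must also modify that information as new symbols arrive. The random orthogonal additive RNN (roaRNN) of Ceni [1] secures the first ability by keeping each step close to a fixed orthogonal map, called the filter. With a perturbation of order $1/L$, the singular values of the Jacobian over $L$ steps stay in an interval independent of $L$.

Two questions remain. The first is how much computation this guarantee allows. The second, raised in [1], is which properties of the filter matter. Random filters trained better than the identity there, and it was suggested that eigenvalues spread around the circle give more expressive power. Permutations were proposed as a cheaper substitute. Here both questions are studied for finite-state tasks.

### A. Related works

With the identity filter, the roaRNN is the FastRNN of [2]. Weakly coupled residual RNNs are studied through their Lyapunov exponents in [3], and identity and random orthogonal recurrences are compared in [4].

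Unconstrained RNNs of fixed width simulate every finite automaton [5], and with exact arithmetic even Turing machines [6]. Limitations are known for contractive networks [7] and for acyclic cascades of recurrent neurons [8]. For linear recurrent layers, eigenvalue obstructions to parity and other state-tracking tasks are proved in [9]–[11] under finite precision. Such conclusions can depend on the number format [12]. These results do not cover a roaRNN, which has nonlinear feedback among all its neurons and need not be contractive.

The closest work is that of Yang et al. [13]. They characterise the regular languages of C-RASP, a feedforward counting formalism for transformers, by repeatedly extracting integer counters that stay bounded on a strongly connected part of the computation. The test below follows this idea, with counters twisted by a complex multiplier. The lower bound needs a different proof, because the networks have feedback, real weights that vary with the length, and aperiodic rotations. A conclusion similar in spirit to Theorem III.2(a) appears for rotary position encodings in [14].

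Two further ideas are borrowed. Normalising by the largest of several infinitesimal quantities comes from Thurston's stability theorem [15]. The use of stationary measures on directions comes from Furstenberg [16].

### B. Original contributions

The following results hold at fixed width and readout size, for networks that start from zero and answer after every symbol.

- The finite-state tasks that ReLU roaRNNs can solve with vanishing coupling are characterised exactly, for every subgroup of the circle allowed as eigenvalues (Theorem II.1). The lower bound also holds for tanh. It assumes nothing about precision, margin, or the size of the input and output weights.
- No filter supports a strongly connected automaton whose transitions depend on the input. On parity, the accuracy of ReLU networks tends to chance as the coupling vanishes and the length grows (Theorem III.1).
- Transcendental eigenvalues add no task, and algebraic ones do. In particular, wide random permutations support tasks that Haar-random filters of every width almost surely do not (Theorem III.2).

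## II. Finite-state tasks under weak coupling

### A. Background

Let $\Sigma$ be a finite alphabet. A roaRNN of width $N$ reads letters $u_1,u_2,\ldots$ according to

$$x_{k+1}=\alpha\,\phi(W_hx_k+v_{u_{k+1}})+(1-\alpha)Ox_k,\qquad x_0=0. \tag{1}$$

Here $0<\alpha\le1$, the filter $O$ is orthogonal, and $\phi$ is ReLU or tanh. The vectors $v_a\in\mathbb R^N$ are arbitrary, and combine the bias with the input weights for a one-hot code.

A *readout of size $m$* is any function of the signs, in $\{-,0,+\}$, of $m$ affine functions of $x_k$. The usual argmax of a linear layer is an example.

The *coupling* is

$$\varepsilon=\alpha(1+\|W_h\|).$$

Each one-step Jacobian is within $\varepsilon$ of $O$. Hence, for $\varepsilon<1$, the singular values of $\partial x_L/\partial x_1$ lie in

$$\bigl[(1-\varepsilon)^{L-1},\ (1+\varepsilon)^{L-1}\bigr]. \tag{2}$$

This is the mechanism of [1, Theorem III.1]. The exponent $\rho(1+\sigma)$ in that theorem, where $\alpha=\rho/(L-1)$ and $\sigma=\|W_h\|$, equals $(L-1)\varepsilon$.

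A *task* is a finite deterministic automaton with state set $Q$, initial state $q_0$, transitions $q\mapsto qa$, and a label on each state. It is assumed minimal. Thus every state is reachable, and any two states are distinguished by the label reached after some word of length at most $|Q|$.

**Definition II.1.** A network *solves the task up to length $L$* if it outputs the label of $q_0w$ after every word $w$ with $|w|\le L$. A filter *supports* the task if, for some fixed readout size, ReLU networks with that filter solve it up to every length with arbitrarily small coupling.

### B. Resolvable tasks

Let $C$ be a strongly connected component of the automaton. A *congruence* on $C$ is an equivalence relation such that $p\sim q$ and $pa,qa\in C$ imply $pa\sim qa$. For $\lambda\in\mathbb C$, a *$\lambda$-potential* for $\sim$ is a function $h:C\to\mathbb C$ with

$$h(pa)-h(qa)=\lambda\,\bigl(h(p)-h(q)\bigr)\quad\text{whenever } p\sim q \text{ and } pa,qa\in C. \tag{3}$$

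Equivalently, $h(qa)-\lambda h(q)$ depends only on $a$ and on the class $[q]$. A device that knows the class can therefore maintain $h$ in a register with multiplier $\lambda$.

**Definition II.2.** Let $\Gamma$ be a subgroup of the unit circle. A congruence is *$\Gamma$-closed* if all its $\lambda$-potentials with $\lambda\in\Gamma$ are constant on classes. A task is *$\Gamma$-resolvable* if, on every component, the only $\Gamma$-closed congruence is equality.

**Remark II.1.** Resolvability can be tested greedily. Start with the congruence that has one class. While some potential with $\lambda\in\Gamma$ is nonconstant on a class, split the classes according to its values. By (3), the result is again a congruence, and the process stops at a closed one.

A potential for one congruence is a potential for every finer one. By induction, every closed congruence therefore refines all those met in the process. The task is resolvable exactly when the process reaches equality on every component.

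Each step is linear algebra. Let $\mathcal E$ be the space of functions $C\to\mathbb C$ modulo those constant on classes. Define maps on $\mathcal E$ by

$$(Uh)_{p,q,a}=h(pa)-h(qa),\qquad (Vh)_{p,q,a}=h(p)-h(q), \tag{4}$$

indexed by the triples in (3). They have rational matrices, and $\sim$ is $\Gamma$-closed exactly when $U-\lambda V$ is injective for all $\lambda\in\Gamma$.

For example, in matching one type of bracket up to a bounded depth, the depth is an injective $1$-potential. For running parity, a nonconstant potential would need $\lambda=1$ on the letter $0$ and $\lambda=-1$ on the letter $1$, so there is none.

### C. The dichotomy

**Theorem II.1.** *Fix a task and a subgroup $\Gamma$ of the unit circle.*

*(i) Suppose the task is $\Gamma$-resolvable. There are a filter $O$ with eigenvalues in $\Gamma$ and a constant $\sigma$ with the following property. For every $L\ge1$ and $\alpha\in(0,1]$, a ReLU network (1) with $\|W_h\|\le\sigma$ and an argmax readout solves the task up to length $L$. Its weights are bounded by a polynomial in $L/\alpha$.*

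*(ii) Suppose the task is not $\Gamma$-resolvable. For every filter $O$ with eigenvalues in $\Gamma$ and every $m$, there are $\varepsilon_0>0$ and $L_0$ with the following property. Every ReLU or tanh network (1) that solves the task up to length $L_0$, with readout size $m$ and a filter within $\varepsilon_0$ of $O$, has $\varepsilon\ge\varepsilon_0$.*

Part (ii) is proved in Appendix A and part (i) in Appendix B.

**Remark II.2.** In case (i), the interval (2) can be made arbitrarily close to $\{1\}$. In case (ii), the exponent $\rho(1+\sigma)$ of [1] is at least $\varepsilon_0(L-1)$ for $L\ge L_0$. This order is attained at width $|Q||\Sigma|$: take $\alpha=1$ and the classical construction with one neuron per state and letter [5]. Thus, in a fixed-width ReLU model whose filter may be chosen with eigenvalues in $\Gamma$, relaxing the exponent from $O(1)$ to $o(L)$ adds no task.

**Remark II.3.** Part (ii) limits the mechanism of [1], rather than dynamical isometry in general. The recurrence $x\mapsto(-1)^ux$, started from $1$, computes parity isometrically. Its two steps are not close to a common filter.

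## III. The role of the filter

The results of this section are proved in Appendix C.

### A. Tasks that no filter supports

**Theorem III.1.** *Fix a width $N$ and a readout size $m$.*

*(a) Suppose the automaton is strongly connected and $qa\ne qa'$ for some $q,a,a'$. There are $\varepsilon_0>0$ and $L_0$ such that no ReLU or tanh network (1) with $\varepsilon<\varepsilon_0$ solves it up to length $L_0$, whatever the filter.*

*(b) Let the task be running parity, or repeating the last letter, on independent uniform bits. For every $\eta>0$ there are $\varepsilon_0>0$ and $L_0$ such that the following holds for all $L\ge L_0$. For every ReLU network (1) with $\varepsilon<\varepsilon_0$, the expected fraction of correct answers in the first $L$ steps is at most $1/2+\eta$.*

**Remark III.1.** The copying benchmark of [1] cannot reveal this limitation. With a fixed number of symbols to recall, and malformed inputs sent to an absorbing state, all its components are single states. It is therefore resolvable for every $\Gamma$. A weakly coupled network can recall ten symbols after a long delay, although it cannot keep repeating the symbol it has just read.

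### B. Identity, random orthogonal and permutation filters

**Theorem III.2.**

*(a) Let the law of $O$ have a density with respect to Haar measure on the orthogonal group. Almost surely, every task supported by $O$ is supported by a diagonal filter, possibly wider, with entries in $\{1,\det O\}$. When $\det O=1$, this is an identity filter.*

*(b) If a task is resolvable over the roots of unity, a uniformly random permutation matrix of width $N$ supports it with probability tending to one as $N\to\infty$.*

*(c) For every algebraic number $\lambda$ of modulus one, there is a task that is $\Gamma$-resolvable if and only if $\Gamma$ contains a Galois conjugate of $\lambda$.*

For $\lambda=e^{2\pi i/3}$, the task in (c) is supported by wide random permutations with high probability, but almost surely not by a Haar-random filter of any width. For $\lambda=(3+4i)/5$, it is supported by a suitable rotation, by no permutation, and almost surely not by a Haar-random filter.

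**Remark III.2.** Spreading the eigenvalues at random around the circle thus enlarges the class of supported tasks only through a possible eigenvalue $-1$. This is consistent with the experiments of [1], which compare training at equal width. The networks constructed here may be wider and have large weights.

## IV. Conclusion

For ReLU networks of fixed width, the finite-state tasks compatible with the gradient guarantee of [1] are exactly the resolvable ones. The choice of eigenvalue group matters only through its algebraic elements.

The lower bound uses compactness, and gives no explicit dependence of $\varepsilon_0$ and $L_0$ on the width. It concerns networks that answer after every prefix, and does not address classification at one prescribed length. Whether tanh networks attain the whole resolvable class is also left open.

## Appendix A. The lower bound

The proof passes to a stationary limit that records the relative sizes of all preactivations. In that limit, every sign turns out to be determined by the phase of the filter and by the class of the state under a closed congruence. The network then cannot distinguish two states of one class.

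### 1. A local model

Consider a sequence of networks with common activation, width and readout size. Suppose their couplings tend to zero and their filters $O_j$ tend to a filter $O$ with eigenvalues in $\Gamma$. After passing to a subsequence, they all use the same table from readout signs to labels.

Suppressing the index $j$, put

$$\delta=\varepsilon^{1/3},\qquad E=(1-\alpha)O_j-O,\qquad W=\alpha\delta^{-2}W_h .$$

All three tend to zero, since $\alpha\le\varepsilon$ and $\|W\|\le\delta$.

For ReLU, put $y=\kappa x$ and $p_a=\kappa\alpha\delta^{-2}v_a$, with $\kappa>0$ so small that $p_a\to0$. The update becomes

$$y\mapsto(O+E)y+\delta^2\operatorname{ReLU}(Wy+p_a).$$

For tanh, put $y=\delta^2x/\alpha$. Along a subsequence, $\tanh v_a=\tau_a+p_a$ with $\tau_a$ fixed and $p_a\to0$. The update becomes, with componentwise operations,

$$y\mapsto(O+E)y+\delta^2\,\frac{\tanh(Wy)+\tau_a+p_a}{1+(\tau_a+p_a)\tanh(Wy)} .$$

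Scale the affine readout functions of $y$ by positive constants so that their coefficients tend to zero. Collect $y,\delta,E,W$, the $p_a$ and these coefficients in one vector $z\in\mathbb R^n$. An update changes only the $y$ part, and the initial points tend to $0$. Put $A=O\oplus I$, whose eigenvalues lie in $\Gamma$.

Let $\ell_1,\ell_2,\ldots$ be the finite list of readout functions and, for ReLU, the coordinates of all $Wy+p_a$. Let $s(z)$ be their sign vector. For an arbitrary sign vector $s$, define $T_{a,s}$ from the update by replacing each $\operatorname{ReLU}(\ell_i)$ with $\ell_i$ if $s_i=+$, and with $0$ otherwise. The true update is $F_a(z)=T_{a,s(z)}(z)$. Near the origin:

- **(H1)** The $\ell_i$ and $T_{a,s}$ are analytic, $T_{a,s}(0)=0$, and $DT_{a,s}(0)=A$.
- **(H2)** $\|T_{a,s}(z)-T_{a,s'}(z)\|\le\|z\|\sum_{i:\,s_i\ne s_i'}|\ell_i(z)|$.

Finally, append to the list all compositions of the $\ell_i$ with at most $|Q|$ of the maps $T_{a,s}$. The maps ignore the new signs, so (H1) and (H2) persist. Near the origin, $s(z)$ now determines the answers after all continuations of length at most $|Q|$.

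Let $R$ be the ring of real-analytic germs at $0\in\mathbb R^n$. It is Noetherian and local, with maximal ideal $\mathfrak m=\{f:f(0)=0\}$. For every ideal $J$, Krull's intersection theorem and the Artin–Rees lemma [17, Ch. 10] give

$$J=\bigcap_d(J+\mathfrak m^d),\qquad J\cap\mathfrak m^d\subseteq\mathfrak mJ\ \text{ for some } d. \tag{5}$$

By (H1), composition with $T_{a,s}$ is an automorphism of $R$ preserving $\mathfrak m$.

### 2. A stationary limit

Let $S$ be the smallest set of germs that contains the $\ell_i$ and is closed under $f\mapsto f\circ T_{a,s}$. It is countable. Fix a representative of each germ, extended by zero outside its domain. The *profile* $\pi(z)$ is the family of ratios

$$\frac{f(z)}{\max_{g\in S_0}|g(z)|},\qquad f\in S_0\subseteq S,\quad S_0\text{ finite},$$

with $0/0=0$. The choice $S_0=\{f\}$ records the sign of $f$.

Let $X$ be the set of all limits of $\pi(z_j)$ along sequences $z_j\to0$. It is a closed subset of a countable power of $[-1,1]$, hence compact and metrisable. The sign vector $s(\mathbf x)$ is a continuous function of $\mathbf x\in X$.

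If $\mathbf x=\lim\pi(z_j)$, then $s(z_j)$ is eventually constant and $F_a(z_j)\to0$. The limit $\mathbf xa:=\lim\pi(F_a(z_j))$ exists. Indeed, its $(f,S_0)$ coordinate is the $(f\circ T,S_0\circ T)$ coordinate of $\mathbf x$, where $T=T_{a,s(\mathbf x)}$. Thus $\mathbf x\mapsto\mathbf xa$ is a well-defined continuous map of $X$.

Fix a component $C$ with at least two states and a $\Gamma$-closed congruence $\sim$ on it. Let $G$ be the closure of the group generated by $A$. Define a Markov chain on $X\times C\times G$ by

$$Z=(\mathbf x,q,\omega)\ \longmapsto\ Za=(\mathbf xa,\,qa,\,A\omega), \tag{6}$$

where $a$ is uniform among the letters with $qa\in C$.

This is a Feller chain on a compact space. Every nonempty closed invariant set therefore carries an ergodic stationary measure, and every stationary measure is a mixture of ergodic ones.

Fix an ergodic stationary measure. A function that is almost surely unchanged by a step is then almost surely constant. The law of $\omega$ is Haar measure on $G$, for which multiplication by $A$ is ergodic. Call

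$$b=([q],\omega)$$

the *base point* of $Z$.

### 3. Measurable potentials

**Lemma A.1.** *Let $h:C\times G\to\mathbb R$ be measurable. Suppose that, for almost every $\omega$,*

$$h(pa,A\omega)-h(qa,A\omega)=h(p,\omega)-h(q,\omega)$$

*whenever $p\sim q$ and $pa,qa\in C$. Then $h(\cdot,\omega)$ is constant on classes for almost every $\omega$.*

**Proof.** Let $H(\omega)\in\mathcal E$ be the image of $h(\cdot,\omega)$. In the notation (4), $UH(A\omega)=VH(\omega)$.

We first show that $H$ is bounded. Since $1\in\Gamma$, the map $U-V$ has a left inverse $P$. With $B=PU$,

$$BH(A\omega)=(B-I)H(\omega).$$

Split $\mathcal E$ into $B$-invariant subspaces on which $B$ is respectively nilpotent and invertible. The first component of $H$ satisfies $H_0(\omega)=(B-I)^{-1}BH_0(A\omega)$, and iteration gives $H_0=0$. Hence $H(A\omega)=KH(\omega)$, where $K=I-B^{-1}$ on the second subspace.

By Poincaré recurrence, almost surely $K^kH(\omega)\to H(\omega)$ along some sequence $k\to\infty$. By the Jordan form, $H(\omega)$ is then a sum of eigenvectors of $K$ with eigenvalues of modulus one. The norm of each eigencomponent is invariant under $\omega\mapsto A\omega$, hence constant. So $H$ is essentially bounded.

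For each character $\chi$ of $G$, the Fourier coefficient of $H$ now satisfies

$$\bigl(U-\chi(A)^{-1}V\bigr)\widehat H(\chi)=0.$$

In an eigenbasis of $A$, the group $G$ is a closed subgroup of the diagonal torus, to which $\chi$ extends. Thus $\chi(A)$ is a product of integer powers of eigenvalues of $A$, and lies in $\Gamma$. Closedness gives $\widehat H(\chi)=0$ for every $\chi$, so $H=0$. $\square$

**Lemma A.2.** *For almost every base point $b$, each state in its class has positive conditional probability given $b$.*

**Proof.** Let $h(q,\omega)$ be $1$ if $\Pr(q\mid\omega)>0$, and $0$ otherwise. Stationarity gives $h(qa,A\omega)\ge h(q,\omega)$ almost everywhere, whenever $qa\in C$. Every such transition lies on a cycle. Integrating over $\omega$ and going around the cycle shows that

$$h(qa,A\omega)=h(q,\omega)\quad\text{almost everywhere}. \tag{7}$$

By Lemma A.1, $h$ is constant on classes. $\square$

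Call a letter $a$ *allowed* at $b=([q],\omega)$ if $pa\in C$ for some $p\sim q$, and put $ba=([pa],A\omega)$. Allowed words are defined by iteration.

By Lemma A.2, each allowed letter has positive conditional probability given $b$. Consequently, an almost sure statement about $(b,a)$ holds for almost every $b$ and all allowed letters. By stationarity and iteration, it then holds along every allowed word from almost every $b$.

**Lemma A.3.** *Let $\zeta(Z)$ be real and measurable, with $\zeta(Za)-\zeta(Z)=\psi(b,a)$ almost surely for a measurable $\psi$. Then $\zeta$ is almost surely a function of $b$.*

**Proof.** Let $\mu_{q,\omega}$ be the conditional law of $\zeta$ given $(q,\omega)$. For real $t$,

$$\mathbb E\bigl[e^{it\zeta(Za)}\mid q,\omega,a\bigr]=e^{it\psi(b,a)}\,\widehat\mu_{q,\omega}(t).$$

The conditional expectation of this variable given $(qa,A\omega)$ is $\widehat\mu_{qa,A\omega}(t)$. By stationarity, the two have the same $L^2$ norm, so they are equal almost surely. Taking all rational $t$ shows that $\mu_{qa,A\omega}$ is the translate of $\mu_{q,\omega}$ by $\psi(b,a)$.

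Let $h(q,\omega)$ be the smallest median of $\mu_{q,\omega}$ when $\Pr(q\mid\omega)>0$, and zero otherwise. In the first case,

$$h(qa,A\omega)-h(q,\omega)=\psi(b,a).$$

By (7) and Lemma A.2, the four arguments in the hypothesis of Lemma A.1 are either all in the first case or all in the second. That hypothesis therefore holds, and $h$ is a function of $b$. Finally, $\zeta-h$ is unchanged by a step, so it is constant. $\square$

### 4. The base point determines all signs

**Theorem A.4.** *Under every ergodic stationary measure of (6), the sign vector $s(\mathbf x)$ is almost surely a function of $b$.*

**Proof.** Let $\mathcal I(b)$ be the set of indices $i$ for which the conditional law of $s_i$ given $b$ is not a point mass. We must show that it is empty.

Let $s^*(b)$ consist of the determined signs outside $\mathcal I(b)$ and of zeros on $\mathcal I(b)$. Put $T_{b,a}=T_{a,s^*(b)}$. For allowed words, put $T_{b,aw}=T_{ba,w}\circ T_{b,a}$, with the identity for the empty word.

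*Step 1: the ideal of undetermined quantities.* Let $J(b)\subseteq R$ be the ideal generated by

$$\ell_i\circ T_{b,w},\qquad w\text{ allowed at }b,\quad i\in\mathcal I(bw). \tag{8}$$

Since $R$ is Noetherian, $J(b)$ is generated by a finite subset of $S$. It therefore takes countably many values, and it depends measurably on $b$.

By definition, $J(ba)\circ T_{b,a}\subseteq J(b)$. For each $d$, the bounded quantity $\dim R/(J(b)+\mathfrak m^d)$ thus cannot decrease in a step. By stationarity, it is almost surely unchanged. The two ideals then agree modulo every $\mathfrak m^d$, and (5) gives

$$J(ba)\circ T_{b,a}=J(b)\quad\text{almost surely}. \tag{9}$$

The least $d\ge1$ with $J(b)\cap\mathfrak m^d\subseteq\mathfrak mJ(b)$ is therefore unchanged by a step, hence constant. Fix this $d$.

*Step 2: the leading-order functional.* Choose a finite generating set $S_0\subseteq S$ for each value of $J(b)$. Given $Z$, write $\mathbf x=\lim\pi(z_j)$ and put $M_j=\max_{g\in S_0}|g(z_j)|$, with $M_j=0$ if $S_0$ is empty. Since signs converge, $M_j$ is either eventually zero or eventually positive.

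In the first case put $\xi_Z=0$. In the second put

$$\xi_Z(f)=\lim_j f(z_j)/M_j,\qquad f\in J(b).$$

For $f=\sum_g r_gg$, this limit is $\sum_g r_g(0)\,\mathbf x_{(g,S_0)}$. In this case $\xi_Z$ is a nonzero linear functional that depends only on $Z$. In both cases it is measurable in $Z$, and:

- **(P1)** $\xi_Z(rf)=r(0)\xi_Z(f)$ for $r\in R$ and $f\in J(b)$.
- **(P2)** If $i\in\mathcal I(b)$ and $\xi_Z(\ell_i)\ne0$, then $s_i(\mathbf x)$ is the sign of $\xi_Z(\ell_i)$.
- **(P3)** If $\xi_Z=0$, then $s_i(\mathbf x)=0$ for all $i\in\mathcal I(b)$.

Almost surely, $s(\mathbf x)$ and $s^*(b)$ differ only on $\mathcal I(b)$. For these indices $\ell_i\in J(b)$, so $\ell_i(z_j)=O(M_j)$. By (H2),

$$\|F_a(z_j)-T_{b,a}(z_j)\|=O(\|z_j\|M_j).$$

Analytic germs are locally Lipschitz. Hence, for $f\in J(ba)$,

$$f(F_a(z_j))=(f\circ T_{b,a})(z_j)+O(\|z_j\|M_j).$$

If $M_j$ is eventually zero, this gives $\xi_{Za}=0$. Otherwise $f(F_a(z_j))/M_j\to\xi_Z(f\circ T_{b,a})$. By (9) and (P1), these limits are not all zero on the chosen generators of $J(ba)$. In both cases there is a number $c>0$ such that

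$$\xi_{Za}(f)=c\,\xi_Z(f\circ T_{b,a})\qquad\text{for all } f\in J(ba). \tag{10}$$

*Step 3: triangular coordinates.* Send $f\in J(b)$ to the Taylor polynomial of $f\circ\omega$ of degree less than $d$, and let $Y(b)$ be the image. The kernel is $J(b)\cap\mathfrak m^d\subseteq\mathfrak mJ(b)$. By (P1), $\xi_Z$ can be regarded as a functional on the finite-dimensional space $Y(b)$.

In these coordinates, composition with $T_{b,a}$ becomes truncated composition with

$$(A\omega)^{-1}\circ T_{b,a}\circ\omega .$$

Call this operation $\Phi_{b,a}$. By (9), it maps $Y(ba)$ onto $Y(b)$. By (H1), the displayed map has derivative $I$ at the origin, so $\Phi_{b,a}$ changes each monomial only by terms of higher degree.

List the monomials in order of nonincreasing degree. Call the last one occurring in a polynomial its *pivot*. Then $\Phi_{b,a}$ preserves pivots and their coefficients.

Let $f_1^b,\ldots,f_r^b$ be the reduced echelon basis of $Y(b)$, with pivot coefficients $1$ and pivots in list order. It is measurable in $b$, and $r$ is almost surely constant. The spaces $Y(b)$ and $Y(ba)$ have the same pivots, so

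$$\Phi_{b,a}f_i^{ba}=f_i^b+\sum_{i'<i}c_{i'i}(b,a)f_{i'}^b .$$

Put $\zeta_i(Z)=\xi_Z(f_i^b)$. Rescale each nonzero $\xi_Z$ by a positive number so that its first nonzero coordinate has modulus one. Properties (P1)–(P3) persist. Triangularity forces $c=1$ in (10) whenever $\xi_Z\neq0$. Thus

$$\zeta_i(Za)=\zeta_i(Z)+\sum_{i'<i}c_{i'i}(b,a)\,\zeta_{i'}(Z).$$

Applying Lemma A.3 successively for $i=1,\ldots,r$ shows that every $\zeta_i$ is a function of $b$. We may therefore write $\xi_Z=\xi_b$, and

$$\xi_{ba}(f)=\xi_b(f\circ T_{b,a}). \tag{11}$$

*Step 4: conclusion.* For almost every $b$, we have $\xi_b(\ell_i)=0$ for all $i\in\mathcal I(b)$. Otherwise (P2) would determine $s_i$ from $b$.

By (11) and the observation after Lemma A.2, for almost every $b$,

$$\xi_b(\ell_i\circ T_{b,w})=\xi_{bw}(\ell_i)=0$$

for every generator in (8). By (P1), $\xi_b=0$. By (P3), every sign indexed by $\mathcal I(b)$ is then almost surely zero given $b$. By the definition of $\mathcal I(b)$, this set must be empty. $\square$

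### 5. Proof of Theorem II.1(ii)

Suppose the conclusion fails. Then there are networks solving the task up to lengths tending to infinity, with couplings tending to zero and filters tending to $O$. Pass to a subsequence with a common activation and form the local model. Choose a component $C$ with a $\Gamma$-closed congruence other than equality.

Let $\mathbf x_0$ be a limit point of the profiles of the initial points. For every word $w$, the readout signs of $\mathbf x_0w$ give the label of $q_0w$.

Let $\mathcal Z$ be the set of $(\mathbf x,q,\omega)\in X\times C\times G$ such that, for every word $w$, the readout signs of $\mathbf xw$ give the label of $qw$. This set is closed and invariant. It is nonempty because $C$ is reachable. Take an ergodic stationary measure on it.

On $\mathcal Z$, the vector $s(\mathbf x)$ determines the labels of $qw$ for $|w|\le|Q|$. By minimality it determines $q$. Theorem A.4 therefore makes $q$ a function of $b$, and Lemma A.2 forces every class that occurs to be a single state. Every class occurs with positive probability, since the chain on $C$ is irreducible. So the congruence is equality, a contradiction. $\square$

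## Appendix B. The construction

A *cascade* is a finite list of complex registers, with prescribed initial values and updates

$$r^i_{k+1}=\lambda_ir^i_k+\Psi_i(r^1_k,\ldots,r^{i-1}_k,u_{k+1}),\qquad\lambda_i\in\Gamma.$$

Each increment $\Psi_i$ is a complex linear combination of ReLUs. Their arguments are real affine functions of the one-hot letter and of the real and imaginary parts of earlier registers. Any function on a finite set of such arguments can be interpolated in this form. Write $q_k$ for the state of the automaton after $k$ letters.

**Lemma B.1.** *For a $\Gamma$-resolvable task and every $L$, there is a cascade containing, for each $q\in Q$, a register $e^q$ equal to $\mathbf 1[q_k=q]$ for $k\le L$. Only the coefficients inside the ReLUs depend on $L$, and they are polynomially bounded.*

**Proof.** Order the components so that no transition goes backwards. Suppose the registers $e^q$ have been built for all components before $C$.

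Call a time *good* if the run has not yet exited $C$. This includes all times before it enters $C$. Extend functions on $C$ by zero, and say that a register *follows* $g$ if it equals $g(q_k)$ at all good times $k\le L$.

Such a register, with multiplier $\lambda$, needs the increment $g(q_{k+1})-\lambda g(q_k)$ whenever $k+1$ is good. If $q_k$ lies in an earlier component, this increment is determined by the letter and the existing $e^q$. If $q_k$ lies in a later component, it is zero. The remaining case is $q_k,q_{k+1}\in C$.

Let $\sim_0,\ldots,\sim_t$ be the congruences of Remark II.1, ending in equality. Let $h_i$ be the potential that splits $\sim_{i-1}$ into $\sim_i$. Build registers in the following order, repeating the last two steps for $i=1,\ldots,t$.

1. Follow $\mathbf 1_C$, with multiplier $1$. Its increment inside $C$ is zero.
2. Follow $h_i$, with its own multiplier. By (3), its increment inside $C$ is determined by the letter and the $\sim_{i-1}$-class.
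3. Follow the indicator of each $\sim_i$-class, with multiplier $1$. Since $\sim_i$ is a congruence, the increment inside $C$ is determined by the letter, the $\sim_{i-1}$-class and $h_i(q_k)$.

Each increment is a function of the letter and of registers already built. At good times these range over a finite set independent of $L$, so the increment can be interpolated. We obtain real registers $\tilde e^q$ following the indicators of the states of $C$.

These registers may become wrong after an exit. To detect it, add a register $\theta$ with initial value $0$, multiplier $1$ and increment

$$\sum_{q\in C,\ a:\ qa\notin C}\operatorname{ReLU}\bigl(\tilde e^q_k+\mathbf 1[u_{k+1}=a]-1\bigr).$$

It is zero at good times and at least one afterwards.

At every good time $k$, including an exit step, the difference $\mathbf 1[q_{k+1}=q]-\mathbf 1[q_k=q]$ for $q\in C$ is determined by the letter, the earlier indicators and the $\tilde e^p$. Interpolate it. Then subtract $M\theta_k$ inside each ReLU, where $M$ bounds their arguments up to time $L$. The increment is unchanged at good times and vanishes afterwards. It defines the required $e^q$, because a run never returns to $C$.

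All multipliers have modulus one. By induction along the cascade, all registers and the constants $M$ are polynomially bounded in $L$. $\square$

**Proof of Theorem II.1(i).** Subtract the initial values from the registers. This adds constants to the increments, and constants are multiples of $\operatorname{ReLU}(1)$. Multiply register $i$ by $\eta^i$, where $0<\eta\le1$, and pass to real coordinates $y$. Positive homogeneity gives

$$y_{k+1}=\Lambda y_k+\sum_g\beta_g\operatorname{ReLU}(\mathbf w_g\cdot y_k+c_{g,u_{k+1}}),\qquad y_0=0.$$

Here $\Lambda$ is the direct sum of the plane rotations by the $\lambda_i$. Each $\beta_g$ is a signed coordinate vector independent of $L$. A register reads only earlier ones, so $\|\mathbf w_g\|\le\eta\operatorname{poly}(L)$. Choose $\eta=\alpha/\operatorname{poly}(L)$ so that $\|\mathbf w_g\|\le\alpha$.

Write each coordinate of $\alpha\Lambda y$ as a difference of two ReLUs. With these additional terms, the recursion takes the form

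$$y_{k+1}=(1-\alpha)\Lambda y_k+\sum_{g=1}^{n}\beta_g\operatorname{ReLU}(\mathbf w_g\cdot y_k+c_{g,u_{k+1}}),\qquad\|\mathbf w_g\|\le\alpha. \tag{12}$$

Now suppose a filter $O$ and a matrix $P$ satisfy

$$PO=\Lambda P,\quad\text{and columns } i_1,\ldots,i_n \text{ of } P \text{ are } \beta_1,\ldots,\beta_n, \tag{13}$$

for distinct indices $i_g$. Give neuron $i_g$ the recurrent row $\alpha^{-1}\mathbf w_g^TP$ and the inputs $\alpha^{-1}c_{g,a}$. Set all other weights to zero. Then (1) and (12) give $Px_k=y_k$, and $\|W_h\|\le\sqrt n\,\|P\|$.

Condition (13) holds when $O$ is the direct sum of $n$ copies of $\Lambda$ and $P=[\pm I\ \cdots\ \pm I]$, with the signs of the $\beta_g$. This filter has eigenvalues in $\Gamma$ and depends on neither $L$ nor $\alpha$.

Each $e^q_k$ is an affine function of $x_k$ with coefficients polynomial in $L/\alpha$. Summing these over the states with a given label yields the argmax readout. $\square$

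## Appendix C. Proofs for Section III

**Proof of Theorem III.1(a).** Let $p\sim q$ mean that $p$ and $q$ lie in the same cyclic class of the strongly connected transition graph. This is a congruence, and it is not equality because $qa\sim qa'$.

Let $h$ be a $\lambda$-potential with $|\lambda|=1$, and let $p\sim q$. For every word $w$,

$$h(pw)-h(qw)=\lambda^{|w|}\bigl(h(p)-h(q)\bigr).$$

Average over uniform words whose length is a large multiple of the period. The left side tends to zero, by the convergence theorem for finite Markov chains. Hence $h(p)=h(q)$, and $\sim$ is closed for the whole circle.

Theorem II.1(ii) therefore applies near every filter. Compactness of the orthogonal group makes its constants uniform. $\square$

**Proof of Theorem III.1(b).** Both automata are strongly connected and aperiodic. By the preceding proof, the congruence with one class is closed for the whole circle.

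Suppose there are counterexamples with $\varepsilon_j\to0$ and $L_j\to\infty$. We may assume that their filters converge. In the local model, choose $\kappa$ so small that all points reachable in $L_j+1$ steps tend to zero uniformly.

Let $k$ be uniform on $\{1,\ldots,L_j\}$. Consider the joint law of the triple (profile, automaton state, $A^k$) at time $k$, the next letter, and the triple at time $k+1$. Take a weak limit along a subsequence.

In the limit, the two triples have the same law, and the letter is uniform and independent of the first. By the definition of $\mathbf xa$, they are related by (6). We thus obtain a stationary measure. Correctness depends on finitely many discrete coordinates, so its probability under this measure is at least $1/2+\eta$.

Under each ergodic component, Theorem A.4 makes the answer a function of $\omega$. For both tasks, $qa$ is uniform given $Z$, so by stationarity $q$ is uniform and independent of $\omega$. The probability of a correct answer is at most $1/2$, a contradiction. $\square$

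**Proof of Theorem III.2(a).** Put $\Gamma_0=\{1,\det O\}$, and let $\Gamma$ be the group generated by the eigenvalues of $O$. By Weyl's integration formula [18], apart from forced eigenvalues in $\Gamma_0$, the eigenvalues form pairs $e^{\pm i\theta_l}$ whose angles have a joint density. Every nonzero integer combination of these angles has a law without atoms. Almost surely, then, every element of $\Gamma\setminus\Gamma_0$ is transcendental.

If a congruence is $\Gamma_0$-closed, some maximal minor of $U-\lambda V$ is nonzero at $\lambda=1$. This minor is a rational polynomial in $\lambda$, so it is nonzero at every transcendental number. The congruence is therefore $\Gamma$-closed.

A task supported by $O$ is $\Gamma$-resolvable by Theorem II.1(ii), hence $\Gamma_0$-resolvable. The filter of Appendix B is then diagonal with entries in $\Gamma_0$. $\square$

**Proof of Theorem III.2(b).** In Appendix B we now have $\Lambda^p=I$ for some $p$. Suppose the permutation $O$ has $n$ cycles of lengths divisible by $p$. Choose a coordinate vector $\mathbf e_g$ on the $g$th one. Put $PO^t\mathbf e_g=\Lambda^t\beta_g$, and let $P$ vanish on the other cycles. Then (13) holds.

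In a uniform permutation, the numbers of cycles of lengths $p,2p,\ldots,Kp$ converge to independent Poisson variables with means $1/p,\ldots,1/(Kp)$ [19]. The sum of these means diverges with $K$. The required cycles therefore exist with probability tending to one. $\square$

**Proof of Theorem III.2(c).** Let $f$ be an irreducible integer polynomial with root $\lambda$, of degree $d$ and with coefficients bounded by $H$. Put

$$C=\Bigl\{\sum_{i=0}^dk_i\lambda^i:\ k_i\in\mathbb Z,\ |k_i|\le H\Bigr\},\qquad\Sigma=\{q'-\lambda q:\ q,q'\in C\}.$$

The letter $c$ sends $q$ to $\lambda q+c$ if this lies in $C$, and to an absorbing state otherwise. Start at $0$ and give each state its own label. Then $C$ is the only component with more than one state.

If $\mu\in\Gamma$ is a root of $f$, the field embedding $\lambda\mapsto\mu$ is an injective $\mu$-potential for the congruence with one class. The task is then resolvable.

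Conversely, let $h$ be a $\mu$-potential for that congruence, with $\mu\in\Gamma$. Suppose $p-q=\lambda^i$ and $p'-q'=\lambda^{i+1}$, with all four points in $C$ and $0\le i<d$. The letter $q'-\lambda q$ sends $(p,q)$ to $(p',q')$, so

$$h(p')-h(q')=\mu\bigl(h(p)-h(q)\bigr).$$

Taking $i=0$ and $(p',q')=(\lambda,0)$ shows that $h$ has the same increment $\gamma$ on all pairs with difference $1$. By induction, its increment is $\mu^i\gamma$ on all pairs with difference $\lambda^i$, for $i\le d$. Changing one coefficient at a time gives

$$h\Bigl(\sum_ik_i\lambda^i\Bigr)=h(0)+\gamma\sum_ik_i\mu^i .$$

Substituting the coefficients of $f$ yields $\gamma f(\mu)=0$. If $\Gamma$ contains no root of $f$, every such potential is constant. The congruence with one class is then closed, and the task is not resolvable. $\square$
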